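\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Persistent Excitation and the Size of the\\ Consensus Basin on Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ cooperative agents on the sphere $\Sp^{d-1}$, with prescribed communication weights that are directed, time-dependent and persistently exciting. The influence function is smooth and positive. We assume either that it satisfies an explicit inequality, true for the Kuramoto model in every dimension, or that $d$ exceeds a threshold depending only on this function. We prove that, however weak the excitation, consensus is reached outside a set of initial data of relative volume $O(N^{-\gamma})$, for some $\gamma>0$. A power of $N$ cannot be avoided in general: for Kuramoto oscillators on a ring with $\alpha N$ neighbours on each side, $0<\alpha\le 0.3$, this volume equals $N^{1-2\pi\alpha/\sin(2\pi\alpha)+o(1)}$.
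\end{abstract}

\section{Introduction}

Many agreement problems concern directions instead of positions. Examples are the headings of a swarm, the phases of oscillators and the normalized tokens of a transformer \cite{OS,WSG,GLPR}. When the links between agents may fail, one wants to know how much communication is needed for consensus.

In Euclidean space, Ancona, Bentaibi and Rossi \cite{ABR} showed that, for a positive influence function, any positive guaranteed level of service on each link is enough. In this article we ask what remains of this principle on the unit sphere $\Sp:=\Sp^{d-1}\subset\R^d$, $d\ge2$. Projecting their dynamics on the tangent spaces gives
\begin{equation}\label{e-ODE}
\dot x_i=\frac{\lambda_i}{N}\sum_{j=1}^N M_{ij}(t)\,\phi(\ip{x_i}{x_j})\,\big(x_j-\ip{x_i}{x_j}x_i\big),\qquad i=1,\dots,N.
\end{equation}
Here $\phi$ is the influence function and $M_{ij}:[0,+\infty)\to[0,1]$ describes the directed link through which $j$ acts on $i$. As in \cite{ABR}, either $\lambda_i=1$ for all $i$ (\emph{fixed weights}) or $\lambda_i=N/\sum_j\phi(\ip{x_i}{x_j})$ for all $i$ (\emph{rescaled weights}). A solution \emph{reaches consensus} if all $x_i(t)$ converge to the same point.

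\begin{definition}[Persistent excitation]
Let $T,\mu>0$. The weights are persistently exciting on each link if
\begin{equation}\label{PE}\tag{PE}
\int_t^{t+T}M_{ij}(s)\,ds\ge\mu\qquad\text{for all }t\ge0,\ i\ne j.
\end{equation}
They are persistently exciting across cuts if
\begin{equation}\label{CPE}\tag{CPE}
\int_t^{t+T}\sum_{i\in I,\,j\notin I}M_{ij}(s)\,ds\ge\mu|I|(N-|I|)\qquad\text{for all }t\ge0,\ I\subset\{1,\dots,N\}.
\end{equation}
\end{definition}

Condition \eqref{PE} is the one of \cite{ABR}. It implies \eqref{CPE}, which allows most links to be permanently absent.

The Euclidean results \cite{Mo,ABR,ABR2,ABR3} rest on the contraction of the convex hull. On the sphere, this argument applies to data in an open hemisphere, and for fixed $d$ these have volume exponentially small in $N$ \cite{We,GLPR}. The main results for general data use a gradient structure, which is available for constant symmetric weights. They give consensus from almost every datum on connected graphs, for $d\ge3$ and suitable $\phi$ \cite{MTG}. For $d=2$ and $\phi\equiv1$, they give it on expanders \cite{Ab} and on very dense graphs \cite{KST,crit,Hu}. Such a conclusion cannot follow from \eqref{PE}, because rings carry stable twisted states \cite{WSG}, which survive when weak links are added between all pairs. In a discrete-time model, complete directed graphs can also have attractors other than consensus beyond the circle \cite{ST}.

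The meaningful question is then the size of the exceptional set. Let $\sigma$ be the uniform probability on $\Sp$. For given weights, define
\[
P_N:=\sigma^{\otimes N}\big(\{\text{initial data whose solution of \eqref{e-ODE} does not reach consensus}\}\big).
\]
Our main result bounds $P_N$ for every schedule of failures allowed by \eqref{CPE}.

\begin{theorem}\label{t-main}
For each smooth $\phi:[-1,1]\to(0,+\infty)$ there is an integer $d_0(\phi)$ with the following property. Fix $d\ge2$ and $T,\mu>0$, and assume:
\begin{description}
\item[(H1)] Either $d\ge d_0(\phi)$, or
\[
\psi_d(s):=\phi(s)+\frac{d+1}{d-1}\,s\phi'(s)-\frac{1-s^2}{d-1}\,\phi''(s)>0\qquad\text{for all }s\in[-1,1].
\]
\item[(H2)] The weights $M_{ij}:[0,+\infty)\to[0,1]$ are measurable and satisfy \eqref{CPE}.
\end{description}
Then, for both fixed and rescaled weights and for all $N\ge2$, it holds
\[
P_N\le CN^{-\gamma},
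\]
where $C,\gamma>0$ depend only on $d,\phi,T,\mu$.
\end{theorem}

No symmetry, periodicity or fast switching is required, and $\mu/T$ can be arbitrarily small. The threshold $d_0(\phi)$ depends neither on $N$ nor on $T,\mu$. The weights are, however, fixed independently of the initial datum.

The second result shows that a power of $N$ is the right form of the bound, and computes the exponent for a class of networks.

\begin{theorem}\label{t-ring}
Let $d=2$, $\phi\equiv1$ and $M_{ij}=W((i-j)/N)$, where $W:\R/\mathbb Z\to[0,1]$ is even and of bounded variation. Set $\omega_k:=\int_0^1W(s)\cos(2\pi ks)\,ds$ and assume
\begin{equation}\label{e-omega}
\omega_1>\omega_k\ \text{ for all }k\ge2,\qquad 2\omega_1>\omega_0+\max\{\omega_2,0\}.
\end{equation}
Then $P_N=N^{1-\omega_0/\omega_1+o(1)}$ as $N\to\infty$. In particular, for the ring $W=\mathbf 1_{[-\alpha,\alpha]}$ with $0<\alpha\le0.3$, it holds
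\[
P_N=N^{\,1-\frac{2\pi\alpha}{\sin(2\pi\alpha)}+o(1)}.
\]
\end{theorem}

Wiley, Strogatz and Girvan \cite{WSG} asked for the size of the consensus basin on such rings and studied it numerically. The nearest-neighbour case is treated in \cite{Gr}, where denser rings are listed as future work. Condition \eqref{e-omega} still holds if the zero weights of the ring are raised to a small positive constant. Hence, even under \eqref{PE}, the exponent $\gamma$ of Theorem \ref{t-main} cannot be chosen independently of $\mu/T$.

The difficulty is that a random initial datum is close to the uniform distribution, an unstable equilibrium of the mean-field dynamics. The outcome is decided by sampling errors of size $N^{-1/2}$, amplified over a time of order $\log N$. For instance, the uniform-in-time mean-field limit of \cite{CLP} requires an initial law with nonzero mean. We split the evolution into a linear and a nonlinear phase, an idea used for instabilities of PDEs \cite{Gre} and for all-to-all self-attention by Bruno, Pasqualotto and Agazzi \cite{BPA}. Two observations make it work under failures. First, after a normalization, the leading fluctuations seen by the agents solve a \emph{Euclidean} consensus system with persistently exciting weights, so all agents select the same direction. Second, (H1) forces the subsequent nonlinear motion to be monotone towards that direction.

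The article is organized as follows. Section \ref{s-models} presents examples and the deterministic estimates. Theorem \ref{t-main} is proved in Section \ref{s-proof} and Theorem \ref{t-ring} in Section \ref{s-ring}. Section \ref{s-concl} lists some open questions.

\section{Models of alignment on the sphere}\label{s-models}

The choice $\phi\equiv1$ gives the Kuramoto model for $d=2$ and its higher-dimensional version \cite{OS} for $d\ge3$. Here $\psi_d\equiv1$, so (H1) always holds. More generally, on the circle the coupling function $f(\theta)=\phi(\cos\theta)\sin\theta$ satisfies $f''(\theta)=-\psi_2(\cos\theta)\sin\theta$. Thus $\psi_2>0$ is a strict concavity condition for $f$ on $(0,\pi)$.

The choice $\phi(s)=e^{\beta s}$ with rescaled weights gives the self-attention model of \cite{GLPR}, with masks $M_{ij}(t)$. Here (H1) holds for $0\le\beta<\frac{d-1}{d+1}$ in each dimension, and for any given $\beta$ in all large dimensions.

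We assume (H1)--(H2) from now on. For rescaled weights, we multiply $\phi$ by a constant so that $\int\phi(\ip xy)\,d\sigma(y)=1$. This changes neither \eqref{e-ODE} nor the requirements on $d_0(\phi)$ made below. We write
\[
a_{ij}:=M_{ij}/N,\qquad A:=(a_{ij}),\qquad K(x,y):=\phi(\ip xy)(y-\ip xy x).
\]
By symmetry, $\int K(x,y)\,d\sigma(y)=0$. For $w\in\R^d$, let $\hat w(x):=w-\ip wx x$, and let $B_w:\Sp\to\Sp$ be the time-one flow of this vector field. It holds $B_w=\id+\hat w+O(|w|^2)$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $d,\phi,T,\mu$. Taking $I=\{i\}$ in \eqref{CPE} gives
\begin{equation}\label{e-row}
\int_t^{t+T}\sum_j a_{ij}(s)\,ds\ge\mu/2.
\end{equation}

\subsection{General properties}

We first prove a Euclidean estimate that is uniform in $N$, by the classical argument of Doeblin.

\begin{lemma}\label{l-doeblin}
Let $b_{ij}(t)$ be measurable, with $k_-a_{ij}\le b_{ij}\le k_+/N$ and $k_\pm>0$. There are $T_0,c,C>0$, depending only on $k_\pm,T,\mu$, such that the transition matrix of $\dot r_i=\sum_jb_{ij}(r_j-r_i)$ over any interval of length $T_0$ has all entries at least $c/N$. If $\dot r_i=\sum_jb_{ij}(r_j-r_i)+h_i$ in $\R^d$, then the diameter $\mathcal D:=\max_{i,j}|r_i-r_j|$ satisfies
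\begin{equation}\label{e-diam}
\mathcal D(t)\le Ce^{-c(t-s)}\mathcal D(s)+C\int_s^te^{-c(t-s')}\max_i|h_i(s')|\,ds'.
\end{equation}
\end{lemma}

\begin{proof}
Let $r$ solve the homogeneous system, starting at time $s$ from a vector of the canonical basis. Then $\tilde r:=e^{k_+(t-s)}r$ satisfies $\dot{\tilde r}_i\ge k_-\sum_{j\ne i}a_{ij}\tilde r_j\ge0$. Suppose that $\tilde r_j(t)\ge m/|J|$ for all $j$ in a set $J$. This holds at $t=s$ with $m=|J|=1$.

The numbers $|J|^{-1}\sum_{j\in J}\int_t^{t+T}M_{ij}$, $i\notin J$, lie in $[0,T]$ and have mean at least $\mu$. Hence a fraction at least $\vartheta:=\mu/(2T)$ of them is at least $\mu/2$. For these indices, $\tilde r_i(t+T)\ge k_-\mu m/(2N)$. We add them to $J$. The new set has at least $\vartheta N$ elements, so it satisfies the hypothesis at time $t+T$ with $cm$ in place of $m$. Its complement has shrunk by a factor $1-\vartheta$.

After a bounded number of steps, the complement has at most $\mu N/(4T)$ elements. Then \eqref{e-row} gives $\sum_{j\in J}\int_t^{t+T}a_{ij}\ge\mu/4$ for all $i$, and one more step proves the bound on the entries. A stochastic matrix with entries at least $c/N$ contracts diameters by a factor $1-c$. Duhamel's formula gives \eqref{e-diam}.
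\end{proof}

We now show that it is enough to bring the mean $\bar x:=\frac1N\sum_jx_j$ close to the sphere.

\begin{proposition}\label{p-final}
There is $\eta_0>0$, depending only on $d,\phi,T,\mu$, such that the following holds for almost every initial datum: if $|\bar x(t_0)|\ge1-\eta_0$ for some $t_0$, then the solution reaches consensus.
\end{proposition}

\begin{proof}
Let $\eta_0:=\eta^3/2$, with $\eta>0$ small. Constants below do not depend on $\eta$.

{\bf Step 1: most agents stay together.} Let $\ee:=\bar x(t_0)/|\bar x(t_0)|$. The mean of $|x_j(t_0)-\ee|^2$ is at most $\eta^3$. Hence $J:=\{j:|x_j(t_0)-\ee|\le\eta\}$ misses at most $\eta N$ indices.

The weights restricted to $J$ satisfy \eqref{CPE} with $\mu/2$. Indeed, given a partition $J=I\cup I'$, attach the missing indices to the larger part and apply \eqref{CPE}. They contribute at most $T\eta N\min\{|I|,|I'|\}\le\frac\mu2|I||I'|$.

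Let $\mathcal D$ be the diameter of $\{x_j\}_{j\in J}$. For $i\in J$ it holds
\[
\dot x_i=\sum_{j\in J}\lambda_i\phi(\ip{x_i}{x_j})a_{ij}(x_j-x_i)+O(\mathcal D^2+\eta).
\]
By \eqref{e-diam} and continuity, $\mathcal D(t)\le C\eta$ for all $t\ge t_0$. If the same computation is applied to all agents, the term $\eta$ is absent. Hence a solution whose full diameter falls below a fixed constant reaches consensus exponentially fast.

{\bf Step 2: the other agents join them or stay opposite.} Fix $j_0\in J$ and let $z:=x_{j_0}$, $s_i:=\ip{x_i}z$. Since $|\dot z|\le C\eta$, for every $i$ it holds
\[
\dot s_i=\lambda_i\phi(s_i)\Big(\sum_ja_{ij}\Big)(1-s_i^2)+O(\eta).
\]
We compare with the equation without the error term and use \eqref{e-row}. This gives
\[
s_i(t+T)\ge s_i(t)+c(1-s_i(t)^2)-C\eta,\qquad s_i\ge s_i(t)-C\eta\ \text{ on }[t,t+T].
\]
Thus, for a suitable $C'$, either $s_i\le-1+C'\eta$ for all $t\ge t_0$, or $s_i\ge1-C'\eta$ for all large $t$. Let $J^-$ be the set of indices of the first kind and $J^+$ its complement, so that $|J^-|\le\eta N$. With $\eta':=\sqrt{2C'\eta}$, there is an integer $n$ such that
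\begin{equation}\label{e-bipolar}
|x_i(t)\mp x_{j_0}(t)|\le\eta'\qquad\text{for all }i\in J^\pm,\ t\ge n.
\end{equation}
If $J^-=\emptyset$, consensus follows from Step 1.

{\bf Step 3: staying opposite is exceptional.} We use an invariant cone. Fix $n$, $j_0$ and $J^-$ with $0<|J^-|\le\eta N$. Let $x,x'$ be distinct solutions satisfying \eqref{e-bipolar}, with $x_i(n)=x_i'(n)$ for all $i\in J^+$. Set $y:=x-x'$ and $\delta_\pm:=\max_{J^\pm}|y_i|$.

For $u,v\in\Sp$ we have $\ip uv=\pm(1-|v\mp u|^2/2)$. Hence $K(u,v)-\phi(\pm1)(v\mp u)$ has Lipschitz constant $O(\eta')$ on the set $|v\mp u|\le2\eta'$, where also $K=O(\eta')$. It follows that
\[
\dot y_i=\lambda_i\phi(\pm1)\sum_{j\in J^+}a_{ij}(y_j\mp y_i)+O\big(\eta'(\delta_++\delta_-)\big),\qquad i\in J^\pm.
\]
Suppose $\delta_+(t)\le\theta\delta_-(t)$, with $\theta\le1$. On $[t,t+T]$, Gr\"onwall's inequality gives $\delta_\pm\le C\delta_-(t)$. The main term of the equation on $J^+$ does not increase $\delta_+$, so
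\[
\delta_+\le(\theta+C\eta')\delta_-(t)\quad\text{on }[t,t+T].
\]
The equation on $J^-$ and \eqref{e-row} then give $\delta_-(t+T)\ge(1+c-C\theta-C\eta')\delta_-(t)$. Choosing first $\theta$ and then $\eta$ small, we get
\[
\delta_-(t+T)\ge(1+c/2)\delta_-(t),\qquad \delta_+(t+T)\le\theta\delta_-(t+T).
\]
By induction from $t=n$, the function $\delta_-$ is unbounded, which is impossible.

The configurations at time $n$ that lead to \eqref{e-bipolar} thus form a closed set with at most one point for each value of $(x_i)_{i\in J^+}$. It is null by Fubini's theorem. So is its preimage at time $0$, since the flow is bi-Lipschitz. There are only countably many choices of $n,j_0,J^-$.
\end{proof}

\subsection{The averaged system}

We now replace each agent with a copy of the whole sphere. For continuous maps $Y_1,\dots,Y_N:\Sp\to\Sp$, define
\[
\bar v_i[Y](x):=\sum_ja_{ij}(t)\int K(x,Y_j(\zeta))\,d\sigma(\zeta),\qquad V_i[Y]:=\lambda[Y]\,\bar v_i[Y].
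\]
Here $\lambda[Y]=1$ for fixed weights, and $\lambda[Y](x)^{-1}=\frac1N\sum_j\int\phi(\ip x{Y_j})\,d\sigma$ for rescaled weights. The \emph{averaged system} is
\begin{equation}\label{e-avg}
\partial_tY_i=V_i[Y]\circ Y_i.
\end{equation}
For $N$-tuples of functions on $\Sp$, we denote by $\|\cdot\|$ and $\|\cdot\|_{C^1}$ the largest uniform norm and the largest $C^1$ norm of the components. The maps $Y\mapsto\bar v[Y]$ and $Y\mapsto\lambda[Y]-1$ are Lipschitz from $\|\cdot\|$ to $\|\cdot\|_{C^1}$, uniformly in $N$, and they vanish at $\id:=(\id,\dots,\id)$. Hence \eqref{e-avg} is well posed and $\id$ is an equilibrium.

Let $K'(x,\zeta)$ be the differential of $K(x,\cdot)$ at $\zeta$, composed with the orthogonal projection on $\zeta^\perp$. For $h:\Sp\to\R^d$, and for an $N$-tuple $H$ of such functions, set
\[
\mathcal Lh(x):=\int K'(x,\zeta)h(\zeta)\,d\sigma(\zeta),\qquad(\mathcal A(t)H)_i:=\sum_ja_{ij}(t)\mathcal LH_j.
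\]
The right-hand side of \eqref{e-avg} equals $\mathcal A(Y-\id)+\mathcal R(Y)$, where
\[
\mathcal R_i=(\lambda\circ Y_i-1)\,\bar v_i\circ Y_i+(\bar v_i\circ Y_i-\bar v_i)+\big(\bar v_i-(\mathcal A(Y-\id))_i\big).
\]
The Lipschitz bounds above, together with Taylor's formula for the last term, give
\begin{equation}\label{e-R}
\mathcal R(\id)=0,\qquad\|\mathcal R(Y)-\mathcal R(Y')\|\le C\big(\|Y-\id\|+\|Y'-\id\|\big)\|Y-Y'\|.
\end{equation}

We recall some classical facts, see e.g.\ \cite{AH}. Let $\nu_d$ be the law of one coordinate under $\sigma$, and let $G^d_k$ be its orthogonal polynomials, normalized by $G_k^d(1)=1$. On functions of one coordinate, the spherical Laplacian reads $\Delta F=(1-s^2)F''-(d-1)sF'$. It holds
\[
|G_k^d|\le1,\quad \Delta G^d_k=-k(k+d-2)G^d_k,\quad (G_k^d)'=\tfrac{k(k+d-2)}{d-1}G^{d+2}_{k-1},\quad(1-s^2)\nu_d=\tfrac{d-1}d\nu_{d+2}.
\]
A kernel $F(\ip xy)$ acts on spherical harmonics of degree $k$ as multiplication by $\int FG^d_k\,d\nu_d$ (Funk--Hecke formula). For $\ee\in\Sp$, the mean of $G_k^d(\ip xy)$ over the parallel $\ip y\ee=r'$ equals $G_k^d(\ip x\ee)G_k^d(r')$ (product formula).

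Let $\Phi$ be a primitive of $\phi$. Then $K(\cdot,y)=\nabla\Phi(\ip\cdot y)$ and $(d-1)\psi_d=-(\Delta\Phi)'$.

\begin{lemma}\label{l-spec}
The operator $\mathcal L$ is self-adjoint on $L^2(\sigma;\R^d)$. There are $\tau>0$ and $\theta\in(0,1)$ such that $\mathcal L=\tau\,\mathrm{Id}$ on $E:=\{\hat w:w\in\R^d\}$ and $\mathcal L$ has norm at most $\theta\tau$ on $E^\perp$. The projection of $K(\cdot,y)$ on $E$ is $\frac{d\tau}{d-1}\hat y$.
\end{lemma}

\begin{proof}
We have $\mathcal L=\nabla\circ(\Phi*)\circ\nabla^*$, where $\Phi*$ is the operator with kernel $\Phi(\ip xy)$. Hence $\mathcal L$ is self-adjoint and vanishes on the orthogonal complement of gradients. It multiplies the gradient of a harmonic of degree $k\ge1$ by
\[
\tau_k=\int(-\Delta\Phi)G_k^d\,d\nu_d=\frac{d-1}{d}\int\psi_d\,G^{d+2}_{k-1}\,d\nu_{d+2},
\]
where we integrated by parts. Let $\tau:=\tau_1=\frac{d-1}d\int\psi_d\,d\nu_{d+2}$. For $k\ge2$ and any constant $m$, orthogonality gives $|\tau_k|\le\frac{d-1}d\int|\psi_d-m|\,d\nu_{d+2}$.

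If $\psi_d>0$, we conclude by taking $m=\min\psi_d$. Otherwise take $m=\phi(0)$. As $d\to\infty$, $\psi_d$ converges uniformly to $(s\phi)'$ and $\nu_{d+2}$ concentrates at $0$. Thus $\tau\to\phi(0)$ and $\sup_{k\ge2}|\tau_k|\to0$, and it suffices to take $d_0(\phi)$ large.

Finally, the component of degree one of $\Phi(\ip\cdot y)$ is $d\,(\int s\Phi\,d\nu_d)\ip\cdot y$, while $\tau=(d-1)\int s\Phi\,d\nu_d$.
\end{proof}

Let $U(t,s)$ be the evolution operator of $\dot H=\mathcal A(t)H$. Define $p(t)\in\R^N$ and $\Lambda(t)$ by
\[
\dot p=\tau A(t)p,\qquad p(0)=(1,\dots,1),\qquad\Lambda:=\max_ip_i.
\]
For each $\xi\in\R^d$, the tuple $p(t)\hat\xi:=(p_i(t)\hat\xi)_i$ solves $\dot H=\mathcal AH$. The next lemma shows that these solutions dominate all the others.

\begin{lemma}\label{l-linear}
For $0\le s\le t$ it holds
\begin{equation}\label{e-Lambda}
\min_ip_i(t)\ge c\Lambda(t),\qquad ce^{c(t-s)}\le\frac{\Lambda(t)}{\Lambda(s)}\le e^{\tau(t-s)},\qquad\|U(t,s)\|\le C\frac{\Lambda(t)}{\Lambda(s)}.
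\end{equation}
Moreover, there are $b\in(0,\frac12)$, depending only on $d,\phi,T,\mu$, and linear maps $H\mapsto\xi_s(H)\in\R^d$ such that
\begin{equation}\label{e-sep}
|\xi_s(H)|\le\frac{C\|H\|}{\Lambda(s)},\qquad\big\|U(t,s)H-p(t)\widehat{\xi_s(H)}\big\|\le C\Big(\frac{\Lambda(t)}{\Lambda(s)}\Big)^{1-b}\|H\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar p$ be the mean of the $p_i$, so that $0\le\dot p_i\le\tau\bar p$. Since $p$ is a supersolution of the system of Lemma \ref{l-doeblin} with $b_{ij}=\tau a_{ij}$, we get $\min p(t+T_0)\ge c\bar p(t)$. Hence $\min p\ge c\bar p$ at all times. By \eqref{e-row}, $\min p(t+T)\ge(1+\tau\mu/2)\min p(t)$. Therefore
\[
\Lambda(t)\le1+C\int_0^t\min p(s)\,ds\le C\min p(t).
\]
This proves the first two statements in \eqref{e-Lambda}.

The ratios $r_i(t):=(U(t,s)H)_i/p_i(t)$ satisfy
\begin{equation}\label{e-ratio}
\dot r_i=\sum_jb_{ij}\big(\tau^{-1}\mathcal Lr_j-r_i\big),\qquad b_{ij}:=\tau a_{ij}\frac{p_j}{p_i}\in[c\,a_{ij},C\,a_{ij}].
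\end{equation}
Their components in $E$ solve the homogeneous system of Lemma \ref{l-doeblin}. They converge exponentially to a common limit $\hat\xi$, in the convex hull of their initial values. Set $\xi_s(H):=\xi$.

The $L^2$ norms $n_i$ of the components in $E^\perp$ satisfy $\dot n_i\le(\sum_jb_{ij})(\theta\max_jn_j-n_i)$. Thus $\max_jn_j$ does not increase, and by \eqref{e-row} it contracts by a fixed factor on each interval of length $T$. We obtain
\[
\max_i\|r_i(t)-\hat\xi\|_{L^2}\le Ce^{-c(t-s)}\|H\|/\Lambda(s).
\]
The differences $r_i-\hat\xi$ solve \eqref{e-ratio} too, and $\mathcal L$ is bounded from $L^2$ to $C^0$. Integrating the $i$-th equation and using \eqref{e-row}, we get the same bound in the uniform norm, with a smaller $c$. This gives \eqref{e-sep} with $b:=\min\{c/\tau,1/4\}$, and then the bound on $U$.
\end{proof}

\subsection{Dynamics along meridians}

We now follow the dominant solutions into the nonlinear regime.

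\begin{lemma}\label{l-meridian}
Let $\ee\in\Sp$, and let $Y$ solve \eqref{e-avg} with $Y_i(t_1)=B_{w_i^0\ee}$ and $w_i^0>0$ for all $i$. Set $m_i(t):=\int\ip{Y_i(t)}\ee\,d\sigma$. For all $m,\eta>0$ there is $T_1$, depending only on $m,\eta,d,\phi,T,\mu$, such that for $t\ge t_1$
\[
\min_im_i(t)\ge m\quad\Longrightarrow\quad\min_im_i(t+T_1)\ge1-\eta.
\]
\end{lemma}

\begin{proof}
Define
\[
\kappa(r,r'):=\int\psi_d\big(rr'+\sqrt{1-r^2}\sqrt{1-r'^2}\,s\big)\,d\nu_{d+1}(s),
\]
and let $K_{r'}(x)$ be the mean of $K(x,y)$ over the parallel $\ip y\ee=r'$. We claim that
\begin{equation}\label{e-kappa}
K_{s'}(x)-K_s(x)=\Big(\int_s^{s'}\kappa(\ip x\ee,r')\,dr'\Big)\hat\ee(x).
\end{equation}
Both sides are linear and continuous in $\Phi\in C^3$, so it suffices to take $\Phi=G_k^d$, $k\ge1$. The product formula gives $K_{r'}(x)=(G^d_k)'(\ip x\ee)\,G^d_k(r')\,\hat\ee(x)$. Moreover $\psi_d=\big(\frac{k(k+d-2)}{d-1}\big)^2G_{k-1}^{d+2}$, so the product formula in dimension $d+2$ gives $\kappa(r,r')=(G_k^d)'(r)(G_k^d)'(r')$. This proves \eqref{e-kappa}.

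We look for the solution in the form $Y_i(t,\zeta)=B_{w_i(t,s)\ee}(\zeta)$, with $s=\ip\zeta\ee$. This map moves the parallel of height $s$, along meridians, to the height $S_i(s):=\tanh(\operatorname{artanh}s+w_i(s))$. By \eqref{e-kappa} and $\int K_s\,d\nu_d(s)=0$, system \eqref{e-avg} is satisfied if
\begin{equation}\label{e-w}
\partial_tw_i(s)=\lambda\sum_ja_{ij}\,F_j(S_i(s)),\qquad F_j(r):=\int\!\!\int_s^{S_j(s)}\kappa(r,r')\,dr'\,d\nu_d(s),
\end{equation}
where $\lambda$ is the value of $\lambda[Y]$ at height $S_i(s)$. This is a Lipschitz system in $C([-1,1])^N$, so it describes $Y$ by uniqueness. Note that $m_j=\int(S_j(s)-s)\,d\nu_d$. We prove that, for all $t\ge t_1$,
\begin{equation}\label{e-mono}
w_j>0\quad\text{and}\quad F_j\ge c\,m_j\qquad\text{for all }j.
\end{equation}

{\bf Case 1: $\psi_d>0$.} As long as all $w_j$ are positive, it holds $F_j\ge(\min\psi_d)m_j>0$. Then the $w_j$ do not decrease, and \eqref{e-mono} follows.

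{\bf Case 2: $d$ large.} Let $\phi_{\min},\phi_{\max}$ be the extreme values of $\phi$, and let $C_\phi\ge\phi_{\max}$ bound $|\psi_d|$ for all $d$. As $d\to\infty$, $\kappa(r,r')$ converges uniformly to $\partial_{r'}(r'\phi(rr'))$. The mean of this limit over $r'$ between $s$ and $s'$ is continuous in $(r,s,s')$, and for $s=0$ it equals $\phi(rs')$. Hence there is $s_0\in(0,\frac12)$, depending only on $\phi$, such that for large $d$
\[
\int_s^{s'}\kappa(r,r')\,dr'\ge\frac{\phi_{\min}}2(s'-s)\qquad\text{for all }r,\ |s|\le s_0,\ s'\ge s.
\]
Let $Q:=4C_\phi\phi_{\max}/\phi_{\min}^2$. Suppose that up to some time it holds $0<\max_sw_j\le2Q\min_sw_j$ for all $j$. We have $S_j(s)-s\le2\min\{w_j(s),1\}$ for all $s$. For $|s|\le\frac12$, the reverse inequality holds up to an absolute constant. Since $\nu_d(|s|>s_0)\le1/(ds_0^2)$, the region $|s|>s_0$ contributes to $m_j$ a fraction at most an absolute constant times $Q/(ds_0^2)$. If $d_0(\phi)$ is large enough, we obtain
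\[
\frac{\phi_{\min}}4\,m_j\le F_j\le C_\phi m_j.
\]
Any two values of $\lambda$ have ratio at most $\phi_{\max}/\phi_{\min}$. Thus \eqref{e-w} gives $0\le\partial_tw_i(s)\le Q\,\partial_tw_i(s')$ for all $s,s'$. Since $w_i(t_1,\cdot)$ is constant, integration gives $\max_sw_i\le Q\min_sw_i$. By continuity, this holds for all times, and \eqref{e-mono} follows.

In both cases the $m_j$ do not decrease. If $\min_jm_j(t)\ge m$, then \eqref{e-w}, \eqref{e-mono} and \eqref{e-row} give $w_i(t+nT,\cdot)\ge cmn$. Hence $m_i(t+nT)\ge\int\tanh(\operatorname{artanh}s+cmn)\,d\nu_d(s)$, which tends to $1$ as $n\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{t-main}}\label{s-proof}

Let the initial positions $\zeta_1,\dots,\zeta_N$ be independent with law $\sigma$. We may assume that $N$ is large. Fix a small $\eps>0$ and set
\[
\rho:=N^{-1/2+\eps},\qquad t_N:=(\log N)^2.
\]
An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-k})$ for every $k$. The constant may depend on $k$ and on the fixed parameters, but not on the weights.

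The vector field acting on agent $i$ is
\[
u_i(t,x):=\lambda(t,x)v_i(t,x),\qquad v_i(t,x):=\sum_ja_{ij}(t)K(x,x_j(t)),
\]
with $\lambda=1$ or $\lambda(t,x)=N/\sum_j\phi(\ip x{x_j(t)})$. Let $X_i(t):\Sp\to\Sp$ be its flow from time $0$, so that $x_i(t)=X_i(t,\zeta_i)$. We will compare $X$ with a solution of \eqref{e-avg}.

\subsection{Sampling estimates}

Since the weights are only measurable, we estimate sampling errors after integration in time.

\begin{lemma}\label{l-sample}
Let $F(q,\zeta)$ and $\Gamma(q,\zeta,\zeta')$ be Lipschitz functions of $q\in\Sp\times\Sp$ and $\zeta,\zeta'\in\Sp$. Assume that both have zero mean in $\zeta$, and that $\Gamma$ has zero mean in $\zeta'$. Fix an integer $m\ge0$ and deterministic $\beta_j\in[-1,1]$, and define
\begin{align*}
Z(s_1,\dots,s_m)&:=\sup\Big|\frac1N\sum_j\beta_jF(q,\zeta_j)\prod_{l=1}^m\mathsf m_j^l(s_l)\Big|,\\
Z'(t,s)&:=\sup_{q,i}\Big|\sum_{j,k}a_{ij}(t)a_{jk}(s)\Gamma(q,\zeta_j,\zeta_k)\Big|.
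\end{align*}
The first supremum is over $q$ and over all choices of each $\mathsf m^l$ among the rows and columns of $(M_{ij})$. Then, w.o.p., it holds $\int_{[0,t_N]^m}Z\le\rho$ and $\int_{[0,t_N]^2}Z'\le\rho^2$.
\end{lemma}

\begin{proof}
Fix $q$, the times and the rows and columns, and expand the $2n$-th moment of each sum, componentwise. A term has zero expectation if some summation index occurs exactly once. Hence the two moments are at most $C_nN^{-n}$ and $C_nN^{-2n}$.

Restricting $q$ to an $N^{-1}$-net changes the suprema by $O(N^{-1})$. It leaves at most $N^{C'}$ quantities, with $C'$ independent of $n$. At fixed times, the $L^{2n}$ norms of $Z$ and $Z'$ are therefore at most $C_nN^{-1/2+C'/(2n)}$ and $C_nN^{-1+C'/(2n)}$. By Minkowski's inequality, integration in time costs a power of $\log N$. Markov's inequality with $n$ large concludes the proof.
\end{proof}

Each map $X_j$ depends on the whole sample. The next lemma shows that a law of large numbers holds nevertheless.

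\begin{lemma}\label{l-lln}
Fix $R,\eta>0$ and deterministic $\beta_j\in[-1,1]$. W.o.p., for all $s\le t\le t_N$ such that $\int_0^t\|u\|_{C^1}\le R$, it holds
\[
\int_s^t\|u-V[X]\|\le\eta(1+t-s),\qquad\Big|\frac1N\sum_j\beta_j\Big(x_j(t)-\int X_j(t)\,d\sigma\Big)\Big|\le\eta.
\]
\end{lemma}

\begin{proof}
Let $\Theta(x,y)$ be $\phi(\ip xy)$, or a component of $K(x,y)$ or of $y$. Let $\eta'>0$. Given $t$ as in the statement, split $[0,t]$ into intervals $I_1,\dots,I_n$ with $\int_{I_l}\|u\|_{C^1}\le R/n$. The tangent vector fields $h_j^l:=\int_{I_l}u_j(s,\cdot)\,ds$ have $C^1$ norm at most $R/n$. Hence they lie in a fixed set $\mathcal K$ of tangent fields that is compact in the uniform norm.

The Euler step $z\mapsto(z+h_j^l(z))/|z+h_j^l(z)|$ differs from the flow of $u_j$ over $I_l$ by $O(R^2/n^2)$. The composition of the $n$ steps thus differs from $X_j(t)$ by at most $C_R/n$. Fix $n$ large. Then $\Theta(x,X_j(t,\zeta))$ is, up to an error $\eta'$, a fixed continuous function of $(x,\zeta,h_j^1,\dots,h_j^n)\in\Sp\times\Sp\times\mathcal K^n$.

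By the Stone--Weierstrass theorem, up to a further error $\eta'$, this function is a finite sum of terms $F(x,\zeta)\,\ell_j^1\cdots\ell_j^m$. Here $F$ is a polynomial and each $\ell_j$ is a component of some $h_j^l$ at a fixed point. The sum does not depend on $N$, $t$, $j$ or the sample. By the definition of $u_j$, each factor has the form
\[
\ell_j=\int_0^{t_N}\frac1N\sum_kM_{jk}(s)\,o_k(s)\,ds,
\]
where the random coefficients $o_k$ are bounded by $C$ and \emph{do not depend on $j$}. We expand the products and sum over $j$ first. This gives
\[
\sup_{x,i}\Big|\sum_ja_{ij}(t)\Big(\Theta(x,x_j(t))-\int\Theta(x,X_j(t))\,d\sigma\Big)\Big|\le4\eta'+C_{R,\eta'}\sum\int_{[0,t_N]^m}Z(t,s_1,\dots,s_m)\,ds.
\]
The last sum contains finitely many functions $Z$ as in Lemma \ref{l-sample}, built from $F-\int F\,d\sigma$. W.o.p., its integral over $t\in[0,t_N]$ is at most $C_{R,\eta'}\rho$.

With $\beta_j/N$ or $1/N$ in place of $a_{ij}(t)$, the variable $t$ disappears from $Z$, and we get the bound $4\eta'+C_{R,\eta'}\rho$ for every admissible $t$. These bounds control $v-\bar v[X]$, $\lambda-\lambda[X]$ and the sum in the statement. We conclude by taking $\eta'$ small.
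\end{proof}

\subsection{Leaving the uniform state}

The initial sampling error acts as a forcing term. We define it, together with its linear response, by
\[
f_i(t,x):=\sum_ja_{ij}(t)K(x,\zeta_j),\qquad H^0(t):=\int_0^tU(t,s)f(s)\,ds.
\]
The next result states that $X$ follows $\id+H^0$ up to a small amplitude $\delta$, and a solution of \eqref{e-avg} afterwards. The function $g$ is a bound for the amplitude.

\begin{proposition}\label{p-escape}
Fix $b\in(0,\frac12)$, $C_0,L\ge1$, $\eta>0$ and deterministic $\beta_j\in[-1,1]$. For each sufficiently small $\delta>0$, independent of $N$, the following holds w.o.p. Let $t_1\le t_2$, let $g$ be continuous on $[0,t_2]$ and let $Y$ solve \eqref{e-avg} on $[t_1,t_2]$; all of them may depend on the sample. Assume that:
\begin{enumerate}
\item[(i)] $g/\Lambda^{1-b}$ is non-decreasing, $g(0)\ge\rho$, $\delta\le g(t_1)\le2\delta$ and $g(t_2)\le L$;
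\item[(ii)] $\|H^0\|\le C_0g$ on $[0,t_1]$ and $\|Y-\id\|\le C_0g$ on $[t_1,t_2]$;
\item[(iii)] $\|Y(t_1)-\id-H^0(t_1)\|\le C_0\delta^2$.
\end{enumerate}
Then $\big|\frac1N\sum_j\beta_j\big(x_j(t_2)-\int Y_j(t_2)\,d\sigma\big)\big|\le\eta$.
\end{proposition}

\begin{proof}
Here constants may also depend on $b$ and $C_0$, but not on $\delta$. By (i) and \eqref{e-Lambda}, $g$ is non-decreasing, $t_2\le t_N$ for large $N$, and $t_2-t_1\le C(1+\log(L/\delta))$. Moreover, since $b<\frac12$,
\begin{equation}\label{e-g}
\int_0^tg\le Cg(t),\qquad\frac{\Lambda(t)}{\Lambda(s)}\,g(s)^2\le Ce^{-c(t-s)}g(t)^2\quad\text{for }s\le t.
\end{equation}

{\bf Step 1: the linear phase.} The function
\[
\Gamma(x,\zeta,y):=K'(x,\zeta)K(\zeta,y)-\int K'(x,\zeta')K(\zeta',y)\,d\sigma(\zeta')
\]
has zero mean in $\zeta$ and in $y$. Let $Z'$ be associated with $\Gamma$, and let $Z(t,s)$ be associated with its $y$-derivative, as in Lemma \ref{l-sample} with all $\beta_j$ replaced by $1$. We apply that lemma also to $K$, to its $x$-derivative and to $\phi$ minus its mean. W.o.p., it holds
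\[
\int_0^{t_N}\|f\|_{C^1}\le C\rho,\qquad|\lambda(0,\cdot)-1|\le C\rho,\qquad\iint Z\le\rho,\qquad\iint Z'\le\rho^2.
\]
Let $D:=X-\id$, and suppose that $\|D\|\le2C_0g$ up to a time $t\le t_1$. Then $\|v\|_{C^1}\le\|f\|_{C^1}+Cg$ and $|\lambda-1|\le Cg$. Since $\partial_tD_i=u_i\circ X_i$, we get
\begin{equation}\label{e-D}
\partial_tD_i=v_i+O\big(g\|f\|_{C^1}+g^2\big),\qquad D_i(t)=\int_0^tv_i(s)\,ds+O(g(t)^2).
\end{equation}
Taylor's formula for $K(x,\cdot)$ at $\zeta_j$ gives $v=f+\mathcal AD+\mathcal N+O(g^2)$, where
\[
\mathcal N_i(t,x):=\sum_ja_{ij}(t)\big(K'(x,\zeta_j)D_j(t,\zeta_j)-\mathcal LD_j(t)(x)\big).
\]
Inserting the second formula of \eqref{e-D}, we find
\[
\mathcal N_i(t,x)=\int_0^t\sum_{j,k}a_{ij}(t)a_{jk}(s)\,\Gamma(x,\zeta_j,x_k(s))\,ds+O(g(t)^2).
\]
For each $k$, the function $y\mapsto\sum_ja_{ij}(t)M_{jk}(s)\Gamma(x,\zeta_j,y)$ has Lipschitz constant at most $CZ(t,s)$. Replacing $x_k(s)$ with $\zeta_k$, we see that the integrand is bounded by $Z'(t,s)+Cg(t)Z(t,s)$. Since $g\ge\rho$, we conclude that
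\[
\|\partial_tD-\mathcal AD-f\|\le Cg^2(1+h),\qquad h(t):=\frac{\|f(t)\|_{C^1}}\rho+\int_0^{t_N}\Big(\frac{Z(t,s)}\rho+\frac{Z'(t,s)}{\rho^2}\Big)ds,
\]
and $\int_0^{t_N}h\le C$. Duhamel's formula, \eqref{e-Lambda} and \eqref{e-g} give
\[
\|D(t)-H^0(t)\|\le Cg(t)^2.
\]
For small $\delta$ this implies $\|D(t)\|<2C_0g(t)$, so by continuity the estimates hold up to $t_1$. In particular, $\|X(t_1)-Y(t_1)\|\le C\delta^2$ and $\int_0^{t_1}\|u\|_{C^1}\le C$.

{\bf Step 2: the nonlinear phase.} Since $\|u\|_{C^1}\le C$ at all times, $\int_0^{t_2}\|u\|_{C^1}$ is bounded by a number $R$ independent of $N$. We apply Lemma \ref{l-lln} with this $R$ and a tolerance depending on $\delta,L,\eta$. W.o.p., it holds $\int_{t_1}^{t_2}\|u-V[X]\|\le\delta^2$, and the sum in that lemma is at most $\eta/2$ at time $t_2$.

Let $\Xi:=\|X-Y\|$. As long as $\Xi\le g$, estimates \eqref{e-R} and \eqref{e-Lambda} give
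\[
\frac{\Xi(t)}{\Lambda(t)}\le\frac{C\delta^2}{\Lambda(t_1)}+C\int_{t_1}^tg(s)\frac{\Xi(s)}{\Lambda(s)}\,ds.
\]
By Gr\"onwall's inequality, \eqref{e-g} and (i), it holds
\[
\Xi(t)\le Ce^{CL}\delta^2\Big(\frac{g(t)}\delta\Big)^{\frac1{1-b}}\le C_L\,\delta^{\frac{1-2b}{1-b}}g(t).
\]
For small $\delta$, the bound $\Xi\le g$ therefore persists up to $t_2$, and $\Xi(t_2)\le\eta/2$.
\end{proof}

\subsection{End of the proof}

Let $b\in(0,\frac12)$ be any exponent for which \eqref{e-sep} holds uniformly in $N$. We prove that
\begin{equation}\label{e-final}
P_N\le C_\eps\,N^{-\frac{db}{2(1-b)}+3d\eps}.
\end{equation}
For small $\eps$, this gives Theorem \ref{t-main}.

{\bf Step 1: the selected direction.} Define $\xi:=\int_0^\infty\xi_s(f(s))\,ds$. W.o.p.\ we have $\int_0^{t_N}\|f\|\le\rho$. The times $s>t_N$ contribute $O(e^{-ct_N})$ to $\xi$, which is less than any power of $N$. Hence \eqref{e-sep} gives, w.o.p.,
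\begin{equation}\label{e-H0}
|\xi|\le C\rho,\qquad\|H^0(t)-p(t)\hat\xi\|\le C\rho\,\Lambda(t)^{1-b}\quad\text{whenever }\Lambda(t)\le N.
\end{equation}
Let $\hat z_i$ be the component of $H_i^0$ in $E$. By \eqref{e-sep}, $z_i(t)/p_i(t)\to\xi$ as $t\to\infty$. By Lemma \ref{l-spec}, the vectors $y_i:=z_i+\frac d{d-1}\zeta_i$ solve $\dot y=\tau Ay$. The ratios $y_i/p_i$ then solve a consensus system as in \eqref{e-ratio}. Consequently,
\[
\xi=\sum_j\pi_j\zeta_j,\qquad\text{with deterministic }\pi_j\ge0,\quad\sum_j\pi_j=\frac d{d-1}.
\]
The part of $f$ due to $\zeta_j$ has norm at most $C/N$, so \eqref{e-sep} and \eqref{e-Lambda} give $\pi_j\le C/N$. Hence at least $cN$ of the $\pi_j$ exceed $1/(2N)$.

The characteristic function $\chi$ of $\sigma$ satisfies
\begin{equation}\label{e-chi}
|\chi(v)|\le(1+c|v|^2)^{-1/4}.
\end{equation}
Indeed, it has a non-degenerate maximum at $0$, modulus less than $1$ elsewhere, and it is $O(|v|^{-1/2})$ at infinity. The characteristic function of $\sqrt N\xi$ is thus bounded by $(1+c|v|^2/N)^{-cN}$, whose integral is bounded for large $N$. So $\sqrt N\xi$ has a uniformly bounded density, and the event
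\begin{equation}\label{e-good}
|\xi|\ge N^{-\frac1{2(1-b)}+3\eps}
\end{equation}
fails with probability at most the right-hand side of \eqref{e-final}. From now on we assume \eqref{e-H0} and \eqref{e-good}.

{\bf Step 2: the reference solution.} Let $\ee:=\xi/|\xi|$ and $g_0:=|\xi|\Lambda$. For a small $\delta>0$, choose $t_1$ with $g_0(t_1)=\delta$. Let $Y$ solve \eqref{e-avg} with $Y_i(t_1)=B_{p_i(t_1)\xi}$. As long as $\|Y-\id\|\le2g_0$, Duhamel's formula with \eqref{e-R} and \eqref{e-Lambda} gives
\[
\|Y(t)-\id-p(t)\hat\xi\|\le C\delta^2\frac{\Lambda(t)}{\Lambda(t_1)}+C\int_{t_1}^t\frac{\Lambda(t)}{\Lambda(s)}g_0(s)^2\,ds\le Cg_0(t)^2.
\]
By continuity, this holds until a time $t'$ with $g_0(t')=\delta_0$, where $\delta_0$ is a small constant independent of $\delta<\delta_0$. At that time, for $\delta_0$ small enough,
\[
m_i(t')\ge\frac{d-1}d\,p_i(t')|\xi|-C\delta_0^2\ge c\delta_0.
\]
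By Lemma \ref{l-meridian}, there is $T_1$, independent of $\delta$ and $N$, such that $\min_im_i(t_2)\ge1-\eta_0/2$ at $t_2:=t'+T_1$. Since $\|Y-\id\|\le2$, we also have $\|Y-\id\|\le2g_0/\delta_0$ on $[t_1,t_2]$.

{\bf Step 3: conclusion.} Let $g:=g_0+\rho\Lambda^{1-b}$. By \eqref{e-good}, it holds $\Lambda(t_1)\le N$ and
\[
\rho\Lambda(t_1)^{1-b}\le\rho|\xi|^{-(1-b)}\le N^{-\eps/2}.
\]
Thus $g\le2g_0$ on $[t_1,t_2]$ for large $N$. By \eqref{e-H0} and Step 2, conditions (i)--(iii) of Proposition \ref{p-escape} hold with $L:=2e^{\tau T_1}$ and with $C_0$ independent of $\delta$. We now fix $\delta$ as in that proposition, with $\beta_j=1$ and $\eta=\eta_0/2$. Outside an event of probability smaller than any power of $N$, we get $|\bar x(t_2)|\ge1-\eta_0$. By Proposition \ref{p-final}, consensus follows up to a null set. This proves \eqref{e-final} and Theorem \ref{t-main}.\qed

\section{Rings: proof of Theorem \ref{t-ring}}\label{s-ring}

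We first check \eqref{e-omega} for the ring. With $a:=2\pi\alpha\in(0,0.6\pi]$, it holds $\pi\omega_0=a$ and $\pi\omega_k=\sin(ka)/k$. The first condition follows from $|\sin ka|<k\sin a$. For $a\le\pi/2$, the second reads $2\sin a-a-\sin a\cos a>0$. This function vanishes at $0$ and has derivative $2\cos a\,(1-\cos a)$, so it is positive. For $a\in[\pi/2,0.6\pi]$, the condition reads $2\sin a>a$, and indeed $2\sin(0.6\pi)>1.9>0.6\pi$.

We now treat a general $W$, on which constants may depend. Identify $\R^2$ with $\mathbb C$ and let $\varpi:=e^{2\pi\mathrm i/N}$. The symmetric matrix $A$ has eigenvectors $(\varpi^{jk})_j$, with eigenvalues $\omega_k^N=\omega^N_{-k}$. These tend to $\omega_k$, and summation by parts gives $|\omega_k^N|\le C/|k|$ for $0<|k|\le N/2$. Note that $\omega_0>\omega_1>0$. Fix $\omega_*<\omega_1$ larger than $\omega_0/2$ and than $\sup_{k\ge2}\omega_k$. For large $N$, we have $\omega_k^N\le\omega_*$ for $2\le|k|\le N/2$, and the $\omega_k^N$ satisfy \eqref{e-omega} with a uniform margin. From now on we drop the superscript $N$, which changes the exponents by $o(1)$.

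Testing $\omega_0\mathrm{Id}-A$ on the indicator of $I$ gives \eqref{CPE} with $T=1$ and any $\mu\le\omega_0-\omega_1$. Since $\phi\equiv1$, the operator $\mathcal L$ is one half of the projection on $E$. Hence $p_i=\Lambda=e^{\omega_0t/2}$, and $U(t,s)$ acts as $e^{(t-s)A/2}$ on the components in $E$ and as the identity on the others. If $z\in\mathbb C^N$ is spanned by eigenvectors with eigenvalues at most $\omega$, where $\omega\ge\omega_*$, then
\begin{equation}\label{e-semi}
\|e^{tA/2}z\|_\infty\le Ce^{\omega t/2}\|z\|_\infty.
\end{equation}
This follows from $e^{tA/2}z=z+\frac12A\int_0^te^{sA/2}z\,ds$ and $\|Ay\|_\infty^2\le\frac1N\sum_j|y_j|^2$.

\subsection{Upper bound}

By \eqref{e-semi} with $\omega=\omega_1$, estimate \eqref{e-sep} holds for every $b<1-\omega_1/\omega_0$, and this number is less than $\frac12$. Then \eqref{e-final} with $d=2$ gives $P_N\le N^{1-\omega_0/\omega_1+o(1)}$.

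\subsection{Lower bound}

Let $c_k(t):=\frac1N\sum_jx_j(t)\varpi^{-jk}$, with $k$ taken modulo $N$, so that $\sum_k|c_k|^2=1$.

{\bf Step 1: a trapping region.} We claim that there is $\eta_1>0$, independent of $N$, such that a solution with $|c_1|\ge1-\eta_1$ at some time does not reach consensus.

The quantity $\mathcal E:=\sum_k\omega_k|c_k|^2=\frac1N\sum_{i,j}a_{ij}\ip{x_i}{x_j}$ satisfies $\dot{\mathcal E}=\frac2N\sum_i|\dot x_i|^2\ge0$. Let $r^2:=1-|c_1|^2$ be small and set $y_j:=x_j\varpi^{-j}\,\overline{c_1}/|c_1|$. The numbers $1-\operatorname{Re}y_j$ are non-negative and have mean at most $r^2$. Hence the Fourier coefficients of $\operatorname{Re}y$ of order $k\ne0$ have modulus at most $r^2$. This gives $\big||c_{1+k}|-|c_{1-k}|\big|\le2r^2$, and thus $|c_{1+k}|^2-|c_{1-k}|^2=O(r^3)$. Now consider
\[
\omega_1-\mathcal E=\sum_{k\ne1}(\omega_1-\omega_k)|c_k|^2.
\]
Up to $O(r^3)$, we may replace the coefficients of $|c_0|^2$ and $|c_2|^2$ with their mean $\omega_1-\frac12(\omega_0+\omega_2)$. Likewise, we replace those of $|c_{-1}|^2$ and $|c_3|^2$ with $\frac12(\omega_1-\omega_3)$. All coefficients are then bounded below by a positive constant. Hence $cr^2\le\omega_1-\mathcal E\le Cr^2$ for $r\le r_0$, with a fixed $r_0\in(0,1)$. Since $\mathcal E$ does not decrease, a solution with $r$ small enough never reaches $r=r_0$. Consensus would imply $r\to1$, so the claim is proved.

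{\bf Step 2: a rare event.} Let $\Omega$ be the event
\[
1\le\sqrt N|c_1(0)|\le2,\qquad|c_{-1}(0)|\le N^{-\frac12-\eps},\qquad|c_0(0)|\le N^{-\frac{\omega_0}{2\omega_1}-\eps}.
\]
At $v\in\mathbb C^3$, the characteristic function of $\sqrt N(c_k(0))_{|k|\le1}$ equals $\prod_j\chi(\tilde v_j/\sqrt N)$, where $\tilde v_j:=\sum_{|k|\le1}v_k\varpi^{jk}$. The numbers $|\tilde v_j|^2$ have mean $|v|^2$ and are at most $3|v|^2$. Hence at least $N/5$ of them are at least $|v|^2/2$. The product tends to $e^{-|v|^2/4}$, and by \eqref{e-chi} it is dominated by a fixed integrable function for large $N$. The densities therefore converge uniformly to a Gaussian density, and
\begin{equation}\label{e-Omega}
\mathbb P(\Omega)\ge cN^{1-\omega_0/\omega_1-4\eps}.
\end{equation}

{\bf Step 3: the rare event leads to the trapping region.} Here $H^0_j=\hat z_j$, with $z(t)=\int_0^te^{sA/2}A\zeta\,ds$. By Lemma \ref{l-sample}, $\|A\zeta\|_\infty\le\rho$ w.o.p. On $\Omega$, set
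\[
\ee_j:=\varpi^j\frac{c_1(0)}{|c_1(0)|},\qquad g_0(t):=2|c_1(0)|e^{\omega_1t/2},\qquad g(t):=g_0(t)+\rho e^{\omega_*t/2}.
\]
We compute the modes $|k|\le1$ explicitly and use \eqref{e-semi} for the others. This gives
\[
|z_j(t)-g_0(t)\ee_j|\le C\Big(|c_0(0)|e^{\omega_0t/2}+|c_{-1}(0)|e^{\omega_1t/2}+\rho e^{\omega_*t/2}\Big).
\]
Choose $t_1$ with $g_0(t_1)=\delta$, so that $e^{\omega_1t_1/2}\le\sqrt N$. For small $\eps$, the three terms on the right tend to $0$ at $t=t_1$ as $N\to\infty$. The ratios of the first two to $g_0$ are non-decreasing in $t$. Hence $\|H^0\|\le Cg$ on $[0,t_1]$ for large $N$.

For $w\ge0$, the map $B_w$ is $\zeta\mapsto(\zeta+\tanh\frac w2)/(1+\zeta\tanh\frac w2)$, whose mean on the circle is $\tanh\frac w2$. Since $\sum_ja_{ij}\ee_j=\omega_1\ee_i$, the maps $Y_j(t):=B_{w(t)\ee_j}$ solve \eqref{e-avg} when $\dot w=\omega_1\tanh\frac w2$. Take $w(t_1)=\delta$. For $t\ge t_1$ it holds
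\[
w\le g_0,\qquad\sinh\frac w2=\sinh\frac\delta2\;e^{\omega_1(t-t_1)/2}\ge\frac{g_0}2.
\]
Choose $t_2$ with $g_0(t_2)=L/2$. For a large $L$, independent of $\delta$, we get $\tanh(w(t_2)/2)\ge1-\eta_1/2$.

Conditions (i)--(iii) of Proposition \ref{p-escape} hold for a fixed $b<\frac12$ with $(1-b)\omega_0\le\omega_*$. We apply it with $\eta=\eta_1/4$, taking for $\beta_j$ the real and then the imaginary part of $\varpi^{-j}$. We obtain $|c_1(t_2)|\ge1-\eta_1$ on $\Omega$, outside an event of probability smaller than any power of $N$. By Step 1 and \eqref{e-Omega}, $P_N\ge cN^{1-\omega_0/\omega_1-4\eps}$ for large $N$. Since $\eps$ is arbitrary, Theorem \ref{t-ring} is proved.\qed

\section{Conclusions and future directions}\label{s-concl}

Under (H1), any positive level of persistent excitation gives consensus on the sphere outside a set of initial data that is polynomially small in $N$. For the circulant Kuramoto networks of Theorem \ref{t-ring}, the exact exponent is determined by the ratio of the two largest distinct eigenvalues.

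Several questions remain open. We do not know the optimal condition on $\phi$ in low dimension. When a harmonic of higher degree dominates, several clusters form first \cite{BPA}, and our argument does not apply. Condition \eqref{CPE} with $\mu$ independent of $N$ also excludes sparse networks. Finally, twisted states on the ring are stable up to $\alpha\approx0.34$ \cite{WSG}, while our control of quadratic errors needs $2\omega_1>\omega_0$. We expect the formula of Theorem \ref{t-ring} to hold in the remaining range too.

\end{document}
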